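\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\Ob}{\mathcal C}
\newcommand{\OO}{\mathcal O}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A Kalman Condition for Heat Equations Coupled through Fourier Boundary Conditions: Applications to Simultaneous Null Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ heat equations in a smooth bounded domain of any dimension, coupled only by the Fourier condition $\partial_\nu y+b(x)By=0$, where $B$ is a constant matrix and $b$ is smooth and positive. We prove that the system is null controllable by a source $Df1_\omega$, in any time and from any set $\omega$ of positive measure, if and only if $(B,D)$ satisfies the Kalman rank condition. The cost in small time is at most $e^{C/T}$. In particular, one control serves any finite family of distinct constant heat transfer coefficients, Neumann and Dirichlet included. The same criterion holds for a boundary flux $Df1_\gamma$ when $b$ is the square of a smooth function that vanishes on the open set $\gamma$ and has no zero outside a sufficiently small ball. We also obtain a local result for nonlinear boundary laws. The proof uses a complex time variable, with Carleman inequalities in the real direction and energy identities for waves in the imaginary direction.
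\end{abstract}

\section{Introduction}

A single heat equation can be driven to zero in any time from any open region \cite{LR95,FI}, and this remains true under Fourier boundary conditions \cite{FGGP}. Villa \cite{Villa} studies the boundary version $\partial_\nu y+by=f1_\gamma$ and describes a control computed from the coefficient $b$. This suggests asking whether one control can serve several values of the coefficient at once. More generally, one can take a matrix coefficient and ask how many controls are needed.

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded connected open set with boundary $\Gamma$ of class $C^\infty$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. Let $\omega\subset\Omega$ have positive measure, and let $\gamma\subset\Gamma$ be open and nonempty. Given $B\in\R^{N\times N}$, $D\in\R^{N\times m}$ and $b\in C^\infty(\Gamma)$, consider the systems
\begin{equation}\label{int}
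\begin{array}{ll}
y_t-\Delta y=Df1_\omega&\text{in }Q,\\
\partial_\nu y+bBy=0&\text{on }\Sigma,\\
y(0)=y_0&\text{in }\Omega,
\end{array}
\end{equation}
and
\begin{equation}\label{bdry}
\begin{array}{ll}
y_t-\Delta y=0&\text{in }Q,\\
\partial_\nu y+bBy=(Df+bBDg)1_\gamma&\text{on }\Sigma,\\
y(0)=y_0&\text{in }\Omega.
\end{array}
\end{equation}
The state takes values in $\R^N$ and the controls in $\R^m$. In \eqref{bdry}, $Df$ is a flux and $Dg$ is an exterior temperature. If $b=0$ on $\gamma$, then $g$ disappears and the condition reads $\partial_\nu y+bBy=Df1_\gamma$. Writing $^*$ for the transpose, the adjoint system is
\begin{equation}\label{adj}
\begin{array}{ll}
-p_t-\Delta p=0&\text{in }Q,\\
\partial_\nu p+bB^*p=0&\text{on }\Sigma,\\
p(T)=p_0&\text{in }\Omega.
\end{array}
\end{equation}

\begin{definition}
System \eqref{int} or \eqref{bdry} is null controllable in time $T$ if, for each $y_0\in L^2(\Omega)^N$, there are square integrable controls for which the weak solution satisfies $y(T)=0$.
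\end{definition}

Two physical situations lead to these systems.
\begin{enumerate}
\item If $B$ is diagonal and $D=(1,\dots,1)^*$, the components are the temperatures of bodies with different heat transfer coefficients, all receiving the same input. They may also be the possible temperatures of one body whose coefficient is only known to belong to a finite list.
\item A general matrix $B$ describes $N$ species of equal diffusivity that react only on the wall of a container.
\end{enumerate}

When a constant coupling acts inside the domain, distributed null controllability is characterized by a Kalman condition \cite{ABDG}. Much less is known when the coupling does not meet the control region; see the survey \cite{survey}. A minimal time can then appear even in dimension one \cite{ABGT}. In higher dimension, positive results have been deduced from the wave equation, under geometric conditions on both the coupling region and the control region \cite{AL}, and from the moment method in product geometries \cite{BO}. Two equations with Robin conditions and interior coupling are treated in \cite{BB}, and two one-dimensional equations with a Kirchhoff-type boundary coupling in \cite{BBH}. Wave systems with matrix Robin conditions are studied in \cite{LiRao}.

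The closest result is due to Burq and Moyano \cite{BM}. They control the Dirichlet and the Neumann heat equations with the same interior control, by gluing the two solutions into one solution on the double of the domain. We know of no earlier result in a general domain for three different Fourier coefficients. With three equations the question is no longer local: Example \ref{ex1} gives a system that satisfies the rank condition at every boundary point and is not controllable even with $\omega=\Omega$.

\subsection{Main results}

We use the following hypothesis on the scalar coefficient. It places no restriction on $\omega$ or $\gamma$.

\begin{itemize}
\item[(G)] $b=\beta^2$ with $\beta\in C^\infty(\Gamma;\R)$, and there are $X\in C^\infty(\overline\Omega;\R^n)$ and $c_0>0$ such that
\[
\sum_{i,j}\partial_iX_j(x)\xi_i\xi_j\ge c_0|\xi|^2\quad(x\in\overline\Omega,\ \xi\in\R^n),\qquad |X\cdot\nu|\le b\quad\text{on }\Gamma.
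\]
\end{itemize}
By the divergence theorem, (G) implies $b\not\equiv0$. The next lemma shows that constant positive coefficients are allowed in every domain.

\begin{lemma}\label{geom}
Every smooth $b>0$ satisfies \textup{(G)}. Moreover, there is $r_0=r_0(\Omega)>0$ such that \textup{(G)} holds for $b=\beta^2$, $\beta\in C^\infty(\Gamma;\R)$, whenever the zeros of $\beta$ lie in an open ball of radius $r_0$ centered on $\Gamma$.
\end{lemma}

The algebraic hypothesis is the Kalman condition
\begin{equation}\label{K}
\operatorname{rank}\,[D\,|\,BD\,|\cdots|\,B^{N-1}D]=N.
\end{equation}
No symmetry, sign or diagonalizability is required of $B$. Constants below may depend on $\Omega,\omega,\gamma,b,B,D$, but not on $T$.

\begin{theorem}\label{obs}
Assume \textup{(G)} and \eqref{K}. There is $C$ such that the following holds for $0<T\le1$. Let $p$ solve \eqref{adj} with $p_0\in L^2(\Omega)^N$, and let $q$ solve $-q_t-\Delta q=0$ in $Q$, $q=0$ on $\Sigma$, with $q(T)\in L^2(\Omega)^m$. Then
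\begin{align}
\|p(0)\|_{L^2(\Omega)}+\|q(0)\|_{L^2(\Omega)}&\le e^{C/T}\int_{\omega\times(0,T)}|D^*p+q|\,dxdt,\label{obs1}\\
\|p(0)\|_{L^2(\Omega)}&\le e^{C/T}\int_{\gamma\times(0,T)}\big(|D^*p|+b|D^*B^*p|\big)\,d\Sigma.\label{obs2}
\end{align}
\end{theorem}

\begin{theorem}\label{main}
Assume \textup{(G)} and let $T>0$. Each of the systems \eqref{int} and \eqref{bdry} is null controllable in time $T$ if and only if \eqref{K} holds. In that case the controls can be chosen with $L^\infty$ norm at most $e^{C(1+1/T)}\|y_0\|_{L^2(\Omega)}$.
\end{theorem}

\begin{corollary}\label{simul}
Let $\kappa_1,\dots,\kappa_N\in\R\cup\{\infty\}$ be distinct, where $\infty$ stands for the Dirichlet condition. For every $T>0$ and all initial data in $L^2(\Omega)$, there is one scalar $f\in L^\infty(\omega\times(0,T))$ such that the solutions of
\[
\partial_ty_j-\Delta y_j=f1_\omega\ \text{ in }Q,\qquad \partial_\nu y_j+\kappa_jy_j=0\ \text{ on }\Sigma,\qquad j=1,\dots,N,
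\]
all vanish at time $T$.
\end{corollary}

The cost estimate also allows a nonlinearity on the boundary.

\begin{theorem}\label{semi}
Let $F\in C^2(\R^N;\R^N)$ satisfy $F(0)=0$, put $B=F'(0)$, and assume \textup{(G)} and \eqref{K}. Replace $bBy$ by $bF(y)$ in \eqref{int} or \eqref{bdry}. There is $C$, depending also on $F$, such that for $0<T\le1$ and $\|y_0\|_{L^\infty(\Omega)}\le e^{-C/T}$ there are bounded controls and a bounded solution with $y(T)=0$.
\end{theorem}

The proof of Theorem \ref{obs} works with solutions of $\partial_\zeta^2V+\Delta V=0$ that are holomorphic in $\zeta=s+it$. In the direction $t$ they solve a wave system. For that system we prove that the normal derivative of $v=D^*V$ is bounded by one time derivative of its trace. In the direction $s$ they are harmonic. There a Carleman inequality shows that a function which is small in $\omega$ has a boundary gradient much larger than its trace, unless it is small everywhere. Holomorphy lets us compare the two estimates. Waves are observed only on the boundary, which is why $\omega$ is arbitrary.

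This comparison and the wave estimate for $N$ equations are the new steps. Several ingredients are classical. The polarized energy identity appears in Lions' work on the simultaneous control of two waves \cite{Lions}. Measuring the components at different levels of regularity follows Alabau-Boussouira \cite{Alabau}. The tangential trace estimate is of the type introduced in \cite{LT}, and the compactness argument comes from \cite{BLR}. The use of time analyticity and the final iteration follow \cite{AEWZ,Miller}.

Section 2 proves Theorem \ref{obs}. Section 3 contains the controllability results and two counterexamples. Lemma \ref{geom} and the Carleman inequalities are proved in the appendix.

\section{Preliminary}

In this section functions may be complex and vector valued. We write $\|\cdot\|$ and $\|\cdot\|_\Gamma$ for the norms of $L^2(\Omega)$ and $L^2(\Gamma)$, and $\nabla_\Gamma$ for the tangential gradient. Recall that, for every $\epsilon>0$,
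\begin{equation}\label{trace}
\|u\|_\Gamma^2\le\epsilon\|\nabla u\|^2+C_\epsilon\|u\|^2.
\end{equation}
On $L^2(\Omega;\C^N\times\C^m)$ define $\A(V,P)=-(\Delta V,\Delta P)$. Its domain consists of the $H^2$ pairs with $\partial_\nu V+bB^*V=0$ and $P=0$ on $\Gamma$. By \eqref{trace}, the boundary term in its form has relative bound zero. Hence $e^{-z\A}$ is holomorphic for $\operatorname{Re}z>0$, and
\begin{equation}\label{hol}
\|e^{-z\A}\|+|z|\,\|\A e^{-z\A}\|\le C\qquad(|\arg z|\le\pi/6,\ 0<|z|\le2);
\end{equation}
see \cite[Chapter 1]{Ouh}. Elliptic regularity for the Neumann and Dirichlet problems gives $D(\A^k)\subset H^{2k}(\Omega)$, with continuous inclusion.

We need three known results on the propagation of smallness. For (i) and (ii) see \cite{Ves,AE,AEWZ}, and for (iii) see \cite{LR95,ARRV}.

\begin{proposition}\label{small}
In each statement, $C$ and $\theta\in(0,1)$ are independent of $u$ and $M$.
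\begin{enumerate}
\item[(i)] Let $\OO$ be a ball, $2\OO$ its concentric double, $E\subset\OO$ a set of positive measure, and $K>0$. If $|\partial^\alpha u|\le MK^{|\alpha|}|\alpha|!$ in $2\OO$ for all $\alpha$, then $\|u\|_{L^\infty(\OO)}\le C\|u\|_{L^1(E)}^\theta M^{1-\theta}$.
\item[(ii)] If $u$ is holomorphic and bounded by $M$ in the unit disc, then $|u(z)|\le C\|u\|_{L^1(-1,0)}^\theta M^{1-\theta}$ for $|z|\le1/2$.
\item[(iii)] Let $Z_1=(-\frac12,\frac12)\times\Omega$ and $\gamma_1=(-\frac12,\frac12)\times\gamma$, and let $K\subset Z_1$ be compact. If $u$ is harmonic in $Z_1$ and $\|u\|_{C^2(\overline{Z_1})}\le M$, then
\[
\|u\|_{L^\infty(K)}\le C\big(\|u\|_{H^1(\gamma_1)}+\|\partial_\nu u\|_{L^2(\gamma_1)}\big)^\theta M^{1-\theta}.
\]
\end{enumerate}
\end{proposition}

By composition with linear functionals, (ii) extends to functions with values in a Banach space. In (iii), both boundary norms can be replaced by $L^1(\gamma_1)$ norms, with a smaller $\theta$. To see this, shrink $\gamma$ to a smooth patch and interpolate with the $C^2$ bound.

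Next we state two Carleman inequalities on the cylinder $Z=\R_s\times\Omega$. They are close to those of \cite{FI,LR97}. We prove them in the appendix because the constants must not depend on the length of the support in $s$. Write $\nabla'=(\partial_s,\nabla_\Gamma)$ on $\partial Z$.

\begin{lemma}\label{carl}
Let $\OO$ be a ball with $\overline\OO\subset\Omega$. There are constants $C_0,C\ge1$ and functions $\varphi_\pm\in C^\infty(\overline\Omega)$, with $\varphi_\pm=0$ on $\Gamma$ and $\pm\varphi_\pm>0$ in $\Omega$, with the following property. Let $a,\mu\ge1$ and $\tau\ge C_0\mu a$. Put $\varrho=e^{-\mu s^2}$, $\varrho_\pm=e^{\tau\varphi_\pm}\varrho$ and
\[
\mathcal E_\pm(u)=\tau^{-1}\int_Z\varrho_\pm^2|\Delta_{s,x}u|^2+\tau^2\int_{\R\times\OO}\varrho_\pm^2\big(|u|^2+|\nabla_{s,x}u|^2\big).
\]
Then every $u\in C^\infty(\overline Z)$ that vanishes for $|s|\ge2a$ satisfies
\begin{align}
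\tau^2\int_Z\varrho_+^2|u|^2+\tau^2\int_{\partial Z}\varrho^2|u|^2&\le C\int_{\partial Z}\varrho^2|\nabla'u|^2+C\mathcal E_+(u),\label{cplus}\\
\int_{\partial Z}\varrho^2|\nabla'u|^2&\le C\int_{\partial Z}\varrho^2\big(|\partial_\nu u|^2+\tau^2|u|^2\big)+C\mathcal E_-(u).\label{cminus}
\end{align}
\end{lemma}

From now on, $\OO$ is a ball with $\overline{2\OO}\subset\Omega$ and $|\OO\cap\omega|>0$. We also fix $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$.

\begin{lemma}\label{tang}
For $w\in C^\infty(\overline\Omega)$, $\xi\in\R$ and $k\ge\max(1,|\xi|)$,
\[
\|\nabla_\Gamma w\|_\Gamma^2\le C\big(\|\partial_\nu w\|_\Gamma^2+k^2\|w\|_\Gamma^2\big)+Ck^{-1}\big(\|\Delta w+\xi^2w\|^2+\|w\|_{H^1(\Omega)}^2\big).
\]
\end{lemma}

\begin{proof}
Apply \eqref{cminus} to $u=\chi(s)e^{\xi s}w(x)$, with $a=1$, $\mu=2k$ and $\tau=2C_0k$. The integral $J=\int\varrho^2\chi^2e^{2\xi s}ds$ is at least $c/k$, as one sees by integrating over $|s|\le1/k$. On the support of $\chi'$ we have $\varrho e^{\xi s}\le e^{-k}$. Also $\varrho_-\le\varrho$ everywhere and $\varrho_-\le e^{-ck}\varrho$ on $\OO$. Therefore
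\[
\mathcal E_-(u)\le CJ\big(k^{-1}\|\Delta w+\xi^2w\|^2+k^4e^{-2ck}\|w\|_{H^1(\Omega)}^2\big)+Ck^2e^{-2k}\|w\|^2.
\]
Dividing \eqref{cminus} by $J$ gives the result.
\end{proof}

\subsection{An inequality for the wave system}

Let $I=[0,S]$. Write $L^2_b=L^2(\Gamma,b\,d\Gamma)$ and let $\|\cdot\|_b$ be the norm of $L^2(I;L^2_b)$. In energy identities, products of vectors are real scalar products in $\C^m=\R^{2m}$. Put $E_z(t)=\frac12(\|z_t(t)\|^2+\|\nabla z(t)\|^2)$.

\begin{lemma}\label{mult}
Assume \textup{(G)}. There is $C_*\ge4$ such that, for all $S\ge C_*$, all smooth $\C^m$-valued $z,\psi$ with $z_{tt}=\Delta z$ in $I\times\overline\Omega$ and $\partial_\nu z=-b\psi$ on $I\times\Gamma$ satisfy
\[
\sup_IE_z\le2\|z_t\|_b\|\psi\|_b+\frac{C_*}{S}\Big(\|z_t\|_b^2+\|\psi\|_b^2+\|z\|_{L^2(I\times\Omega)}^2\Big).
\]
\end{lemma}

\begin{proof}
All constants are independent of $S\ge4$. Choose $\vartheta\in C_c^\infty(0,S)$ with $0\le\vartheta\le1$, $\vartheta=1$ on $[1,S-1]$ and $|\vartheta'|+|\vartheta''|\le C$. Let $\mathcal Mz=2X\cdot\nabla z+(\operatorname{div}X-c_0)z$. Multiplying the equation by $\vartheta^2\mathcal Mz$ and integrating by parts gives
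\begin{align*}
&\int_{I\times\Omega}\vartheta^2\Big(c_0|z_t|^2+2\sum_{i,j}\partial_iX_j\,\partial_iz\,\partial_jz-c_0|\nabla z|^2\Big)\\
&\qquad=\int_{I\times\Omega}\Big((\vartheta^2)'z_t\,\mathcal Mz-\vartheta^2z\,\nabla(\operatorname{div}X)\cdot\nabla z\Big)
+\int_{I\times\Gamma}\vartheta^2\Big(X\cdot\nu\,(|z_t|^2-|\nabla z|^2)+\partial_\nu z\,\mathcal Mz\Big).
\end{align*}
The left side is at least $2c_0(\int_IE_z-2\sup_IE_z)$. The interior integral on the right is at most $C\sup_IE_z+\epsilon\int_IE_z+C_\epsilon\|z\|^2_{L^2(I\times\Omega)}$. Since $|X\cdot\nu|\le b$, the boundary integral is at most
\[
C\big(\|z_t\|_b^2+\|\psi\|_b^2+\|z\|_b^2+\|\vartheta\nabla_\Gamma z\|_b^2\big).
\]

To estimate the last term, extend $\beta$ smoothly to $\overline\Omega$ and put $u=\vartheta\beta z$. Then $u_{tt}-\Delta u$ involves only $z$ and its first derivatives. Apply Lemma \ref{tang} to the time Fourier transform $\hat u(\xi)$, with $k=|\xi|+K$ and $K\ge1$, and integrate in $\xi$. This gives
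\[
\|\vartheta\nabla_\Gamma z\|_b^2\le C\big(\|\psi\|_b^2+\|z_t\|_b^2+K^2\|z\|_{L^2(I\times\Gamma)}^2\big)+CK^{-1}\|z\|_{H^1(I\times\Omega)}^2.
\]
Choose $K$ large, and then choose $\epsilon$ small, both above and in \eqref{trace}. After absorption,
\[
\int_IE_z\le C\Big(\sup_IE_z+\|z_t\|_b^2+\|\psi\|_b^2+\|z\|_{L^2(I\times\Omega)}^2\Big).
\]
Finally, $E_z'=-\int_\Gamma b\,\psi z_t$ implies $\sup_IE_z\le S^{-1}\int_IE_z+\|z_t\|_b\|\psi\|_b$. For $S\ge2C$, the last two inequalities prove the lemma.
\end{proof}

Consider now the wave system with the adjoint boundary condition,
\begin{equation}\label{wave}
V_{tt}=\Delta V\ \text{ in }I\times\Omega,\qquad\partial_\nu V+bB^*V=0\ \text{ on }I\times\Gamma.
\end{equation}

\begin{proposition}\label{waveobs}
Assume \textup{(G)} and \eqref{K}. There are $S,C>0$ such that, if $V\in C^\infty(I\times\overline\Omega;\C^N)$ solves \eqref{wave} and $v=D^*V$, then
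\begin{equation}\label{key}
\|V(0)\|+\|\partial_\nu v\|_{H^N(I;L^2(\Gamma))}\le C\|v\|_{H^{N+1}(I;L^2(\Gamma))}.
\end{equation}
\end{proposition}

Two features of \eqref{key} will be essential. The interval is the same on both sides, and the two boundary norms differ by only one derivative.

\begin{proof}
\textbf{Step 1: a chain of traces.} For $0\le j\le N$ set
\[
v_j=D^*(B^*)^jV,\qquad z_j=\partial_t^{N-j}v_j,\qquad r_j=\|\partial_tz_j\|_b,\qquad e_j=\sup_IE_{z_j}.
\]
Each $z_j$ solves the wave equation, and $\partial_\nu z_j=-b\,\partial_tz_{j+1}$ for $j<N$. Put
\[
\ell=r_N+\sum_{j<N}\|z_j\|_{L^2(I\times\Omega)},\qquad\Theta=\ell+\max_{j<N}r_j.
\]
For $S\ge C_*$ and $j<N$, Lemma \ref{mult} gives
\begin{equation}\label{ej}
e_j\le2r_j\Theta+3C_*S^{-1}\Theta^2\le5\Theta^2.
\end{equation}
For $j\le N-2$, the polarized energy identity reads
\[
\frac{d}{dt}\int_\Omega\big(\partial_tz_j\,\partial_tz_{j+1}+\nabla z_j\cdot\nabla z_{j+1}\big)
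=-\int_\Gamma b\,|\partial_tz_{j+1}|^2-\int_\Gamma b\,\partial_tz_j\,\partial_tz_{j+2}.
\]
Integration over $I$ yields $r_{j+1}^2\le r_jr_{j+2}+4\sqrt{e_je_{j+1}}$. If $\Theta>0$, we deduce from \eqref{ej} that
\[
\frac{r_{j+1}}{\Theta}\le C\Big(\frac{r_j}{\Theta}+\frac1S\Big)^{1/4}\qquad(0\le j\le N-2),
\]
with $C$ independent of $S$. By induction there is $\delta\in(0,1/C_*)$ such that the inequalities $r_0\le\delta\Theta$ and $S\ge S_0:=1/\delta$ imply $r_j\le\Theta/2$ for all $j<N$. In that case $\Theta\le2\ell$. Thus, for $S\ge S_0$, we always have
\begin{equation}\label{Theta}
\Theta\le r_0/\delta+2\ell.
\end{equation}

\textbf{Step 2: lower order terms.} From now on constants may depend on $S\ge S_0$. Let
\[
\mathcal N=\sum_{j<N}\Big(\|v_j\|_{H^{N+1-j}(I;L^2_b)}+\|v_j\|_{H^{N+1-j}(I;L^2(\Omega))}\Big),\qquad
\mathcal L=\|V\|_{L^2(I\times\Omega)}+\|V\|_b.
\]
The top order derivatives in $\mathcal N$ are controlled by $r_j$ and $e_j^{1/2}$. By \eqref{ej} and interpolation in $t$, we get $\mathcal N\le C(\Theta+\mathcal L)$.

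The Cayley--Hamilton theorem gives $r_N\le C\sum_{j<N}\|\partial_tv_j\|_b$. Since $N+1-j\ge2$ for $j<N$, every term of $\ell$ is of lower order than $\mathcal N$. Hence $\ell\le\epsilon\mathcal N+C_\epsilon\mathcal L$.

By \eqref{K}, $V$ is a fixed linear function of $v_0,\dots,v_{N-1}$, so $\|V\|_{H^2(I;L^2(\Omega))}\le C\mathcal N$. Testing \eqref{wave} with $V$ at each time and using \eqref{trace}, we obtain $\|V\|_{H^1(I\times\Omega)}\le C\mathcal N$. Another use of \eqref{trace} gives $\mathcal L\le\epsilon'\mathcal N+C_{\epsilon'}\|V\|_{L^2(I\times\Omega)}$. We combine these bounds with \eqref{Theta}, choosing first $\epsilon$ and then $\epsilon'$:
\begin{equation}\label{compact}
\mathcal N+\|V\|_{H^1(I\times\Omega)}\le C\big(\|v\|_{H^{N+1}(I;L^2(\Gamma))}+\|V\|_{L^2(I\times\Omega)}\big).
\end{equation}
By translation, this holds on every compact interval of length at least $S_0$.

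\textbf{Step 3: uniqueness.} On such an interval, let $\mathcal K$ be the space of smooth solutions of \eqref{wave} with $D^*V=0$ on $\Gamma$. By \eqref{compact} and Rellich's theorem, $\mathcal K$ has finite dimension. It is invariant under $\partial_t$. If it is not trivial, it therefore contains a function $e^{\sigma t}\Phi(x)$ with $\sigma\in\C$, $\Phi\ne0$ and $\Delta\Phi=\sigma^2\Phi$.

For $c\in\C^N$ put $u_c=\sum_ic_i\Phi_i$, so that $\partial_\nu u_c=-b\,u_{Bc}$. The subspace
\[
\mathcal H=\{c\in\C^N:\ b\,u_c=0\text{ on }\Gamma\}
\]
contains the range of $D$. Let $c\in\mathcal H$. Then $\|\nabla u_c\|^2+\sigma^2\|u_c\|^2=0$, so either $u_c=0$ or $\sigma^2$ is real. In both cases Green's formula gives
\[
0=(\sigma^2-\bar\sigma^2)\int_\Omega u_c\overline{u_{Bc}}
=\int_\Gamma\big(\partial_\nu u_c\,\overline{u_{Bc}}-u_c\,\partial_\nu\overline{u_{Bc}}\big)=-\int_\Gamma b\,|u_{Bc}|^2.
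\]
Hence $B\mathcal H\subset\mathcal H$, and \eqref{K} implies $\mathcal H=\C^N$. Thus $\Phi$ has zero Cauchy data on the nonempty open set $\{b>0\}$. Its extension by zero across a small part of that set solves $\Delta\Phi=\sigma^2\Phi$ and is therefore analytic. So $\Phi=0$, a contradiction. We conclude that $\mathcal K=\{0\}$.

\textbf{Step 4: conclusion.} Fix $S=S_0+1$. Suppose that the last term of \eqref{compact} cannot be removed. Then there are smooth solutions $V^k$ with $\|V^k\|_{L^2(I\times\Omega)}=1$ and $D^*V^k\to0$ in $H^{N+1}(I;L^2(\Gamma))$. By \eqref{compact}, a subsequence converges weakly in $H^1(I\times\Omega)$ and strongly in $L^2$. Its limit $V\ne0$ is a weak solution of \eqref{wave} with $D^*V=0$ on $I\times\Gamma$.

Let $J\subset(0,S)$ be a compact interval of length at least $S_0$. By elliptic regularity, all sufficiently fine mollifications of $V$ in time are smooth solutions on $J\times\overline\Omega$. They vanish by Step 3. Since $J$ is arbitrary, $V=0$, a contradiction.

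It remains to note that $\|V(0)\|\le C\|V\|_{H^1(I\times\Omega)}$, that $\partial_\nu v=-bv_1$, and that $\|v_1\|_{H^N(I;L^2_b)}\le C\mathcal N$. For $N=1$ the last inequality holds because $v_1$ is a multiple of $v_0$.
\end{proof}

\subsection{Proof of Theorem \ref{obs}}

We treat \eqref{obs1} and \eqref{obs2} together. In the interior case put $\Ob(V,P)=(D^*V+P)|_\omega$. In the boundary case consider only pairs with $P=0$, and put $\Ob(V,0)=(D^*V,\partial_\nu D^*V)|_\gamma$. In both cases $\Ob$ is bounded from the graph norm of $\A$ to $L^1$.

\begin{proposition}\label{interp}
Assume \textup{(G)} and \eqref{K}. There are $R,C>0$ and $\theta\in(0,1)$ with the following property. If $U=(V,P)$ is entire with values in every $D(\A^k)$ and $U''=\A U$, then
\[
\|U(0)\|\le C\Big(\sup_{|\zeta|\le R}\|\Ob U(\zeta)\|_{L^1}\Big)^\theta\Big(\sup_{|\zeta|\le R}\|U(\zeta)\|\Big)^{1-\theta}.
\]
\end{proposition}

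\begin{proof}
Put $v=D^*V$ and $W=v+P$. Note that $W=v$ on $\Gamma$. Let $S$ be given by Proposition \ref{waveobs}, and let $a\ge1$ be a number to be fixed in Step 3. Set
\[
R=3a+S+3,\qquad M=\sup_{|\zeta|\le R}\|U(\zeta)\|,\qquad\varepsilon=\sup_{|\zeta|\le R-1}\|W(\zeta)\|_{H^1(\OO)}.
\]
Since $\A^kU=U^{(2k)}$, Cauchy's formula and elliptic regularity give
\begin{equation}\label{apriori}
\|U^{(j)}(\zeta)\|_{C^2(\overline\Omega)}\le C_jM\quad(|\zeta|\le R-\tfrac12),\qquad
\|W^{(j)}(\zeta)\|_{H^1(\OO)}\le C_j\varepsilon\quad(|\zeta|\le R-2).
\end{equation}
In Steps 1--3, $U$ is evaluated only in the disc of radius $R-2$.

Let $\mu\ge1$. In these steps, the constants $C,C_1,C_2$ are independent of both $a$ and $\mu$. The symbol $\mathcal R$ denotes any quantity bounded by
\[
K\big(e^{K\mu}\varepsilon^2+e^{-\mu/K}M^2\big),
\]
where $K$ may depend on $a$ but not on $\mu$ or $U$. A power of $\mu$ times $\mathcal R$ is again of this form. For an entire function $G$ with values in $L^2(\Gamma)$, define
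\[
[G]_\Gamma^2(\zeta)=\sum_{j=0}^N\int_0^S\|G^{(j)}(\zeta+it)\|_\Gamma^2\,dt,\qquad
\tn{G}_\Gamma^2=\int_{[-a,a]^2}e^{-2\mu(s^2+\sigma^2)}[G]_\Gamma^2(s+i\sigma)\,ds\,d\sigma.
\]
Define $[G]_\Omega$ and $\tn G_\Omega$ in the same way with the norm of $L^2(\Omega)$.

\textbf{Step 1: the imaginary direction.} For each $\zeta$, the function $t\mapsto V(\zeta+it)$ solves \eqref{wave}. By Proposition \ref{waveobs},
\begin{equation}\label{vertical}
\|V(\zeta)\|^2+[\partial_\nu v]_\Gamma^2(\zeta)\le C\big([v]_\Gamma^2(\zeta)+[v']_\Gamma^2(\zeta)\big).
\end{equation}
Let $r=1/(\mu a)$. By Cauchy's estimate, $[v']_\Gamma^2(\zeta)$ is at most $Cr^{-4}$ times the area integral of $[v]_\Gamma^2$ over the disc of center $\zeta$ and radius $r$. If $\zeta$ lies in the square $[-a,a]^2$, the weight $e^{-2\mu|\zeta|^2}$ varies on this disc by a factor bounded by an absolute constant. Outside the square the weight is at most $e^{-2\mu}$. Fubini's theorem and \eqref{apriori} thus give $\tn{v'}_\Gamma^2\le C(\mu a)^2\tn v_\Gamma^2+\mathcal R$. Together with \eqref{vertical}, this yields
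\begin{equation}\label{normal}
\tn{\partial_\nu v}_\Gamma^2\le C(\mu a)^2\tn v_\Gamma^2+\mathcal R.
\end{equation}

\textbf{Step 2: tangential derivatives.} For fixed $\sigma\in[-a,a]$, $t\in[0,S]$ and $j\le N$, the function $v^{(j)}(s+i\sigma+it,x)$ is harmonic in $(s,x)$. Apply \eqref{cminus}, with $\tau=C_0\mu a$, to its product $u$ with $\chi(s/a)$.

The function $\Delta_{s,x}u$ is supported in $|s|\ge a$, where $\varrho_-\le e^{-\mu}$. On $\OO$ we have $\varrho_-\le e^{-c\mu}$. Hence $\mathcal E_-(u)\le\mathcal R$ by \eqref{apriori}. The boundary integrals over $|s|\ge a$ are also bounded by $\mathcal R$. Multiply by $e^{-2\mu\sigma^2}$, integrate in $\sigma$ and $t$, and sum over $j$. Using \eqref{normal}, we obtain
\begin{equation}\label{tangential}
\tn{v'}_\Gamma^2+\tn{\nabla_\Gamma v}_\Gamma^2\le C_1(\mu a)^2\tn v_\Gamma^2+\mathcal R.
\end{equation}

\textbf{Step 3: absorption.} Let $C_2$ be the constant in \eqref{cplus}. Since $C_1$ and $C_2$ do not depend on $a$, we may now fix
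\[
L=\max\big(C_0,\sqrt{2C_1C_2}\big),\qquad a=1+L\max\varphi_+.
\]
Apply \eqref{cplus}, with $\tau=L\mu a$, to $u=\chi(s/a)W^{(j)}(s+i\sigma+it,x)$. For $|s|\ge a$ we have
\[
\varrho_+\le\exp\big(L\mu a\max\varphi_+-\mu a^2\big)=e^{-\mu a}.
\]
With both bounds in \eqref{apriori}, this shows that $\mathcal E_+(u)\le\mathcal R$. Integrate and sum as in Step 2. Since $\varrho_+\ge\varrho$ and $W=v$ on $\Gamma$, inequality \eqref{tangential} gives
\[
\tau^2\big(\tn W_\Omega^2+\tn v_\Gamma^2\big)\le C_2\big(\tn{v'}_\Gamma^2+\tn{\nabla_\Gamma v}_\Gamma^2\big)+\mathcal R\le\frac{\tau^2}{2}\tn v_\Gamma^2+\mathcal R.
\]
Therefore $\tn W_\Omega^2+\tn v_\Gamma^2+\tn{v'}_\Gamma^2\le\mathcal R$.

The Sobolev inequality in $t$ gives $\|W(\zeta)\|\le C[W]_\Omega(\zeta)$, and $P=W-D^*V$. So \eqref{vertical} implies
\[
\int_{[-a,a]^2}e^{-2\mu(s^2+\sigma^2)}\|U(s+i\sigma)\|^2\,ds\,d\sigma\le\mathcal R.
\]
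By the mean value property on the disc $|\zeta|\le1/\mu$, we get $\|U(0)\|^2\le\mathcal R$ for every $\mu\ge1$. Since $\varepsilon\le CM$, optimization in $\mu$ gives
\begin{equation}\label{holder}
\|U(0)\|\le C\varepsilon^{\theta_1}M^{1-\theta_1}\qquad\text{for some }\theta_1\in(0,1).
\end{equation}

\textbf{Step 4: the observation.} Let $|\zeta_0|\le R-1$. The function $u(s,x)=W(\zeta_0+s,x)$ is harmonic in $Z_1$, and its $C^2$ norm is at most $CM$.

In the interior case, interior estimates for harmonic functions allow us to apply Proposition \ref{small}(i) to $u(0,\cdot)$ with $E=\omega\cap\OO$. In the boundary case $W=v$, and we apply Proposition \ref{small}(iii), with $L^1$ norms, on the compact set $\{0\}\times\overline\OO$. Either way,
\[
\|W(\zeta_0)\|_{L^\infty(\OO)}\le C\Big(\sup_{|\zeta|\le R}\|\Ob U(\zeta)\|_{L^1}\Big)^{\theta_2}M^{1-\theta_2}.
\]
By interpolation with the $C^2$ bound, the same inequality holds for $\varepsilon$, with exponent $\theta_2/2$. Inserting it in \eqref{holder} completes the proof.
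\end{proof}

\begin{proof}[Proof of Theorem \ref{obs}]
Put $\Psi(t)=(p,q)(T-t)=e^{-t\A}\Psi(0)$, with $q=0$ in the boundary case. Let $0<h\le T$ and $O_h=\int_0^h\|\Ob\Psi\|_{L^1}dt$. By \eqref{hol}, on the disc $|z-h|\le h/2$ we have
\[
\|\Psi(z)\|+h\|\Ob\Psi(z)\|_{L^1}\le C\|\Psi(0)\|.
\]
Apply Proposition \ref{small}(ii) to $z\mapsto\Ob\Psi(h+hz/2)$. Cauchy's estimates then give, for all $j\ge0$,
\[
\|\A^j\Psi(h)\|\le Cj!\Big(\frac2h\Big)^j\|\Psi(0)\|,\qquad
\|\Ob\A^j\Psi(h)\|_{L^1}\le\frac Ch\,j!\Big(\frac4h\Big)^jO_h^{\theta_3}\|\Psi(0)\|^{1-\theta_3}.
\]
Define
\[
U(\zeta)=\sum_{j\ge0}\frac{\zeta^{2j}}{(2j)!}\A^j\Psi(h).
\]
This function is entire with values in every $D(\A^k)$, and it satisfies $U''=\A U$ and $U(0)=\Psi(h)$. Since $j!/(2j)!\le1/j!$, for $|\zeta|\le R$ we have
\[
\|U(\zeta)\|\le e^{C/h}\|\Psi(0)\|,\qquad\|\Ob U(\zeta)\|_{L^1}\le e^{C/h}O_h^{\theta_3}\|\Psi(0)\|^{1-\theta_3}.
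\]
Proposition \ref{interp} now gives, for a new $\theta\in(0,1)$ independent of $h$,
\begin{equation}\label{onestep}
\|\Psi(h)\|\le e^{C/h}O_h^\theta\|\Psi(0)\|^{1-\theta}.
\end{equation}

Let $\lambda=1-\theta/2$ and $t_k=\lambda^kT$. The system is autonomous, so \eqref{onestep} applies on each interval $[t_{k+1},t_k]$. After $K$ iterations,
\[
\|\Psi(T)\|\le\exp\Big(\frac{C}{(1-\lambda)T}\sum_{k<K}\Big(\frac{1-\theta}{\lambda}\Big)^k\Big)\,O_T^{1-(1-\theta)^K}\|\Psi(t_K)\|^{(1-\theta)^K}.
\]
The series converges and $\|\Psi(t_K)\|$ is bounded. Letting $K\to\infty$ gives $\|\Psi(T)\|\le e^{C/T}O_T$. This is \eqref{obs1} in the interior case. In the boundary case it is \eqref{obs2}, because $\partial_\nu D^*p=-bD^*B^*p$.
\end{proof}

\section{Null controllability problem}

\begin{proof}[Proof of Theorem \ref{main}]
Assume \eqref{K}. We may suppose $T\le1$, since controls can be extended by zero. If $y$ solves \eqref{int} and $p$ is a real solution of \eqref{adj}, then
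\begin{equation}\label{dual}
\langle y(T),p_0\rangle=\langle y_0,p(0)\rangle+\int_{\omega\times(0,T)}f\cdot D^*p\,dxdt.
\end{equation}
By \eqref{obs1} with $q=0$, the map $D^*p|_{\omega\times(0,T)}\mapsto-\langle y_0,p(0)\rangle$ is a well defined linear functional on a subspace of $L^1$. Its norm is at most $e^{C/T}\|y_0\|$. By the Hahn--Banach theorem it is represented by some $f\in L^\infty$ with the same bound. Then \eqref{dual} gives $y(T)=0$.

For system \eqref{bdry}, the last term of \eqref{dual} becomes
\[
\int_{\gamma\times(0,T)}\big(f\cdot D^*p+g\cdot bD^*B^*p\big)\,d\Sigma,
\]
and the same argument applies with \eqref{obs2}.

If \eqref{K} fails, there are $c\in\C^N\setminus\{0\}$ and $\kappa\in\C$ with $B^*c=\kappa c$ and $D^*c=0$. In both systems, $u=\sum_ic_iy_i$ solves $u_t=\Delta u$ with $\partial_\nu u+\kappa bu=0$, whatever the controls. The semigroup of this problem is holomorphic, hence injective. So $u(T)\ne0$ whenever $u(0)\ne0$.
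\end{proof}

\begin{proof}[Proof of Corollary \ref{simul}]
By adding an equation if necessary, we may assume that some $\kappa_j$ is finite. Take $b=1$, let $B$ be the diagonal matrix of the finite $\kappa_j$, and let $D=(1,\dots,1)^*$. The Kalman matrix is an invertible Vandermonde matrix, so Theorem \ref{main} settles the case without a Dirichlet equation.

If there is a Dirichlet component $\tilde y$, add to \eqref{dual} the identity
\[
\langle\tilde y(T),q(T)\rangle=\langle\tilde y(0),q(0)\rangle+\int_{\omega\times(0,T)}fq\,dxdt.
\]
The observation becomes $D^*p+q$, and the same duality argument applies with \eqref{obs1}.
\end{proof}

\subsection{The semi-linear case}

We use a quadratic iteration on shrinking time intervals, as in \cite{ACU}.

\begin{proof}[Proof of Theorem \ref{semi}]
The Gaussian upper bound for the Neumann heat kernel $k_t(x,x')$, see \cite[Chapter 6]{Ouh}, gives
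\[
\sup_x\int_0^h\!\!\int_\Gamma k_t(x,x')\,d\Gamma(x')\,dt\le C\sqrt h\qquad(0<h\le1).
\]
A contraction argument on intervals of a fixed small length then shows the following. For bounded data, the solution of $y_t-\Delta y=f_1$, $\partial_\nu y+bBy=f_2$, $y(0)=y_0$ is bounded and continuous on $\overline\Omega\times(0,h]$, and
\begin{equation}\label{linf}
\|y\|_\infty\le C\big(\|y_0\|_\infty+\|f_1\|_\infty+\|f_2\|_\infty\big),
\end{equation}
uniformly in $h\le1$.

Choose the controls of Theorem \ref{main} for time $h$. These controls and the linear state $\bar y$ are bounded by $r=e^{C/h}\|y_0\|_\infty$, and $\bar y(h)=0$. The remainder $G(y)=F(y)-By$ satisfies $G(0)=0$ and
\[
|G(y)-G(y')|\le C(|y|+|y'|)|y-y'|\qquad(|y|,|y'|\le1).
\]
Map a bounded continuous function $z$ to the linear solution with the same datum, the same controls and the additional flux $-bG(z)$. By \eqref{linf}, this map is a contraction of the ball $\|z\|_\infty\le2r$ when $r$ is below a fixed constant. Its fixed point $y$ solves the nonlinear problem, and $\|y-\bar y\|_\infty\le Cr^2$.

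Hence there is $K$, independent of $h\le1$, with the following property. If $\|y_0\|_\infty\le e^{-K/h}$, the controls and the state are bounded by $1$, and
\[
\|y(h)\|_\infty\le e^{K/h}\|y_0\|_\infty^2.
\]
Apply this on consecutive intervals $[T_k,T_{k+1}]$ of lengths $h_k=\frac T3(\frac23)^k$, starting at $T_0=0$. If $\|y(T_k)\|_\infty\le e^{-2K/h_k}$, then
\[
\|y(T_{k+1})\|_\infty\le e^{-3K/h_k}=e^{-2K/h_{k+1}}.
\]
The induction starts when $\|y_0\|_\infty\le e^{-6K/T}$. It produces bounded controls and a bounded weak solution on $(0,T)$. This solution belongs to $C([0,T];L^2(\Omega))$, because its sources are bounded. Since $T_k\to T$, we get $y(T)=0$.
\end{proof}

For instance, Theorem \ref{semi} applies with one control to the radiation laws
\[
F_j(y)=\sigma_j\big((T_\infty+y_j)^4-T_\infty^4\big),
\]
where $T_\infty>0$, the emissivities $\sigma_j$ are distinct, and $D=(1,\dots,1)^*$.

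\subsection{Two counterexamples}

\begin{example}[The sign condition on $b$ cannot be dropped]\label{ex1}
Let $\Omega=(0,1)$, $b(0)=-1$, $b(1)=1$, $B=\operatorname{diag}(1,2,3)$ and $D=(1,1,1)^*$. The pair $(b(x)B,D)$ satisfies the rank condition at both endpoints. The function $u_j=\pi\cos\pi x-j\sin\pi x$ satisfies $u_j'+ju_j=0$ at both endpoints. So $p=e^{\pi^2t}(u_1,-2u_2,u_3)$ solves \eqref{adj}, and $D^*p\equiv0$. By \eqref{dual}, system \eqref{int} is not null controllable, even for $\omega=\Omega$.
\end{example}

\begin{example}[If $b>0$ on $\gamma$, the control $g$ cannot always be dropped]\label{ex2}
Let $\Omega=\{1<|x|<2\}\subset\R^3$, $\gamma=\{|x|=1\}$, $b=1$, $B=\operatorname{diag}(0,-\frac52)$ and $D=(1,1)^*$. The harmonic function $u=\frac12(5/|x|-3)$ satisfies $\partial_\nu u=\frac52u$ on $\Gamma$ and $u=1$ on $\gamma$. Thus $p=(1,-u)$ is a stationary solution of \eqref{adj} with $D^*p=0$ on $\gamma$. If $g=0$ in \eqref{bdry}, the quantity $\int_\Omega y\cdot p\,dx$ is conserved for every $f$.
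\end{example}

\section{Conclusions and further problems}

Under (G), a constant coupling on the boundary transmits the control under the same rank condition as a constant coupling in the interior. There is no minimal time, and the bound for the cost has the same order as for one equation.

Three questions remain. First, we do not know whether (G) can be replaced by $b\ge0$, $b\not\equiv0$. The argument for eigenfunctions in Step 3 of Proposition \ref{waveobs} needs nothing more, but Lemma \ref{mult} does. Second, Example \ref{ex2} has a disconnected boundary. We have not settled the problem with $b=1$, $g=0$ and small $\gamma$ when $\Gamma$ is smooth and connected. Third, the complex time argument uses the fact that the coefficients do not depend on $t$. Systems with $b\in L^\infty(\Sigma)$, the class considered for one equation in \cite{FGGP,Villa}, would need another method.

\appendix
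\section{Appendix: proofs of Lemmas \ref{geom} and \ref{carl}}

\begin{proof}[Proof of Lemma \ref{geom}]
If $b>0$, take $\beta=\sqrt b$ and $X=\epsilon x$ with $\epsilon$ small.

For the second claim, let $x_0\in\Gamma$, and let $d$ be the signed distance to $\Gamma$, with $\nabla d=\nu$ on $\Gamma$. The function $\psi=(x-x_0)\cdot\nabla d-d$ satisfies $\psi(x_0)=0$ and $\nabla\psi=(\nabla^2d)(x-x_0)$. For small $r$ put
\[
X_0=x-x_0-\chi(|x-x_0|/r)\,\psi\,\nabla d.
\]
The Jacobian matrix of $X_0$ is $\mathrm{Id}+O(r)$, uniformly in $x_0$. Also $X_0\cdot\nu=0$ on $\Gamma\cap\{|x-x_0|\le r\}$. Fix $r$ so small that the symmetric part of the Jacobian is at least $\frac12\mathrm{Id}$; this is the radius in the lemma. By hypothesis, $b$ has a positive minimum on $\Gamma\cap\{|x-x_0|\ge r\}$. So $X=\epsilon X_0$ satisfies (G) for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{carl}]
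We may assume that $u$ is real and scalar. In this proof $\nabla$ and $\Delta$ act in $(s,x)$. By \cite{FI}, see also \cite[Lemma 2.68]{Coron}, there is $\eta\in C^\infty(\overline\Omega)$ with $\eta>0$ in $\Omega$, $\eta=0$ on $\Gamma$ and $\nabla\eta\ne0$ on $\overline\Omega\setminus\OO$. Put
\[
\varphi_\pm=e^{\pm\lambda\eta}-1,\qquad\alpha=\lambda^2|\nabla\eta|^2e^{\pm\lambda\eta},\qquad\phi=\varphi_\pm-\mu s^2/\tau.
\]
The Hessian of $\varphi_\pm$ is $e^{\pm\lambda\eta}(\lambda^2\nabla\eta\otimes\nabla\eta\pm\lambda\eta'')$. So, for a fixed large $\lambda$, the inequalities
\begin{equation}\label{pc}
2\phi''+\alpha\,\mathrm{Id}\ge c\,\mathrm{Id},\qquad2\phi''(\nabla\phi,\nabla\phi)-\alpha|\nabla\phi|^2\ge c\qquad(x\in\overline\Omega\setminus\OO)
\end{equation}
hold for some $c>0$ when $\phi$ is replaced by $\varphi_\pm$. For $|s|\le2a$ we have $|\phi_s|\le4/C_0$ and $|\phi_{ss}|\le2/C_0$. Hence, for $C_0$ large and a smaller $c$, \eqref{pc} holds there for $\phi$ itself. The derivatives of $\phi$ of orders one to three are bounded there independently of $a,\mu,\tau$.

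Let $z=e^{\tau\phi}u=\varrho_\pm u$, and set
\[
M_1z=\Delta z+\tau^2|\nabla\phi|^2z,\qquad M_2z=-2\tau\nabla\phi\cdot\nabla z-\tau(\Delta\phi+\alpha)z.
\]
Then $M_1z+M_2z=\varrho_\pm\Delta u-\tau\alpha z$, so that
\[
\int_ZM_1z\,M_2z\le\int_Z\varrho_\pm^2|\Delta u|^2+C\tau^2\int_Zz^2.
\]
Integration by parts gives
\begin{align*}
\tau^{-1}\int_ZM_1z\,M_2z={}&\int_Z\big(2\phi''(\nabla z,\nabla z)+\alpha|\nabla z|^2\big)
+\tau^2\int_Z\big(2\phi''(\nabla\phi,\nabla\phi)-\alpha|\nabla\phi|^2\big)z^2\\
&+\int_Zz\,\nabla(\Delta\phi+\alpha)\cdot\nabla z+\int_{\partial Z}\mathcal B,
\end{align*}
where
\[
\mathcal B=\partial_\nu\phi\,\big(|\nabla'z|^2-|\partial_\nu z|^2-\tau^2|\nabla\phi|^2z^2\big)-2\phi_s\,z_s\,\partial_\nu z-(\Delta\phi+\alpha)z\,\partial_\nu z.
\]
Use \eqref{pc} and $|z||\nabla z|\le\tau z^2+\tau^{-1}|\nabla z|^2$. Since $\tau\ge C_0$, for $C_0$ large we obtain
\begin{equation}\label{last}
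\frac c2\int_Z\big(|\nabla z|^2+\tau^2z^2\big)+\int_{\partial Z}\mathcal B\le C\mathcal E_\pm(u).
\end{equation}

On $\partial Z$ we have
\[
z=\varrho u,\qquad|\nabla'z-\varrho\nabla'u|\le4C_0^{-1}\tau|z|,\qquad|\partial_\nu z-\varrho\,\partial_\nu u|\le C\tau|z|.
\]
For the sign $+$, the function $\partial_\nu\phi=-\lambda|\nabla\eta|$ is negative on $\Gamma$. Young's inequality gives, after a last increase of $C_0$,
\[
\mathcal B\ge2c_1\tau^2z^2-C|\nabla'z|^2\ge c_1\tau^2\varrho^2u^2-C\varrho^2|\nabla'u|^2,
\]
with $c_1>0$. For the sign $-$, the function $\partial_\nu\phi$ is positive on $\Gamma$, and
\[
\mathcal B\ge2c_1|\nabla'z|^2-C\big(|\partial_\nu z|^2+\tau^2z^2\big)\ge c_1\varrho^2|\nabla'u|^2-C\varrho^2\big(|\partial_\nu u|^2+\tau^2u^2\big).
\]
Inserting these bounds in \eqref{last} proves \eqref{cplus} and \eqref{cminus}.
\end{proof}

\end{document}
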